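# Worst-case sparsity estimation from adaptive noise-free projections via inverse sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity degree $k$ of a signal $x\in\mathbb R^n$ can be estimated by counting the zeros among its projections onto sparse random vectors. This ignores the values of the non-zero projections and fixes the sensing vectors in advance. We ask how much better one can do with $m$ exact real projections, each chosen after seeing the earlier ones.

Suppose first that the non-zero magnitudes lie in a known range. We prove that, in the limit of a wide range, $m$ projections are worth exactly as much as inspecting entries until $m$ non-zeros have been found. The two experiments have the same minimax risk in every decision problem about the support with bounded loss. For $m\ge2$, the minimax mean squared relative error for $k$ is at most $1/(m-1)$, and it tends to this value as first the range and then $n$ grow.

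If nothing is known about the magnitudes, about $\log_2\log n$ projections are lost. With $M=m-\log_2\log n$, the minimax error tends to the trivial value 1 when $M\to-\infty$. It equals $(1+o(1))/M$ when $M\to\infty$ and $m=o(n)$.

**Keywords:** Sparsity estimation, Compressed sensing, Adaptive sensing, Minimax risk, Inverse sampling

## 1 Introduction

The number of measurements that a compressed sensing system should take depends on the sparsity degree, which is seldom known. Ravazzi, Fosson, Bianchi and Magli [1], extending [2], estimate it without recovering the signal. They use a $\gamma$-sparsified Gaussian matrix and, in the absence of noise, count the measurements that vanish. One of their motivations is an instrument that measures sequentially and revises its estimate as it goes.

Their estimator keeps one bit of each real measurement. A sequential instrument could do much more. It could use every digit of the past measurements to design the next sensing vector, cancel the entries it has already met, and amplify the others. This raises a basic question: **how much can one exact, adaptively chosen projection reveal about the sparsity?**

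We show that, in the worst case over the amplitudes, it reveals no more than a search for one non-zero entry.

### 1.1 Related work

Lopes [3] estimates norm ratios that serve as stable substitutes for $k$. Agarwal, Flodin and Mazumdar [4] study fixed matrices that must approximate $k$ for all signals at once. Carpentier and Verzelen [5] test sparsity under a noisy Gaussian design. Sequential Gaussian measurements identify a $k$-sparse signal after $k+1$ steps [6], and we use this fact as a subroutine.

Our upper bounds build on distinct counting, where the zero count is known as linear counting [7]. Estimators based on the smallest of many random labels appear in [8, 9]. Projections with very heavy-tailed coefficients imitate such labels and reach relative variance about $1/m$ [10, 11]. We therefore claim no novelty for attaining $1/m$ when the amplitudes are bounded. The issue is whether it can be beaten.

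The optimality results we know do not settle this. They concern particular families of sketches [11, 12], or count bits [13], and an exact real number can carry arbitrarily many bits. The usual lower bounds for real linear sketches fix the matrix before the signal is measured; see the account in [14]. In that setting, Cohen, Nelson, Sarlós, Singhal and Stemmer [15] use large random entries to hide smaller ones. That masking idea is the closest antecedent of our proof.

The lower bounds for adaptive measurements in [16, 17] rely on additive noise or on a dense tail in the signal. Neither is present here. A $\log\log$ term is familiar from adaptive group testing [18], where each answer is a single bit by definition.

### 1.2 Our contribution

All results concern exact measurements and allow randomized, adaptive and discontinuous strategies.

1. We prove an equivalence between linear measurements and *inverse sampling* [19], that is, sampling until a given number of successes. It holds for every $n$, $m$ and bounded loss depending on the support, as the known amplitude range becomes wide (Theorem 1 and Corollary 1).
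2. In the same limit, followed by $n\to\infty$, we find the exact minimax mean squared relative error $1/(m-1)$ for every $m\ge2$ (Theorem 2).
3. With no amplitude information, we locate a threshold of bounded width at $m=\log_2\log n$. Above it, and for $m=o(n)$, we find the sharp asymptotic error (Theorem 3).

To our knowledge the three lower bounds are new. Their common tool is a volume-preserving perturbation of the signal. It shows that an adaptive strategy can hardly distinguish its measurements, after Gaussian elimination, from their largest terms.

### 1.3 Outline of the paper

Section 2 recalls the zero-count estimator, and Section 3 defines the two experiments. Sections 4 and 5 treat known and unknown amplitude ranges. Section 6 compares the results, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $S=\operatorname{supp}(x)$ and $k=|S|$. The $j$th entry of a vector $v_t$ is $v_t(j)$. Logarithms are natural unless a base is shown. For a random variable $Z$, we put $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The total variation distance between two laws is the largest difference between the probabilities they give to an event.

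### 2.2 Sparsity estimation using sparse random projections

In [1], the entries of $A\in\mathbb R^{m\times n}$ are independent, Gaussian with probability $\gamma$ and zero otherwise. Given $y=Ax$, the estimate is
$$\hat k_o=\frac{\log(1-\|y\|_0/m)}{\log(1-\gamma)}.$$
Each measurement vanishes with probability $e^{-\psi}$, where $\psi=-k\log(1-\gamma)$. By the delta method, $\sqrt m(\hat k_o/k-1)$ is asymptotically normal with variance $(e^\psi-1)/\psi^2$. The minimum is about $1.544$, at $\psi\approx1.594$. Reaching it requires tuning $\gamma$ to the unknown $k$.

## 3 Adaptive sparsity estimation: mathematical formulation

An **$m$-measurement scheme** draws a random seed $\omega$, independent of $x$, and observes
$$y_t=\langle a_t,x\rangle,\qquad a_t=a_t(\omega,y_1,\dots,y_{t-1})\in\mathbb R^n,\qquad t=1,\dots,m.$$
It then outputs a function of $(\omega,y)$. These maps are only required to be Borel. The scheme is *non-adaptive* if every $a_t$ depends on $\omega$ alone.

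An **$m$-hit probing scheme** asks a randomized, adaptive sequence of questions "is $j\in S$?", never repeating one. A positive answer is a *hit*. Negative answers are free, but the scheme must stop no later than its $m$th hit.

For $1\le D<\infty$, let
$$\mathcal X_D=\{x\in\mathbb R^n:\ 1\le|x_j|\le D\text{ for all }j\in\operatorname{supp}(x)\},$$
and let $\mathcal X_\infty=\mathbb R^n$. Any known range $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ reduces to $[1,D]$ by scaling. Define
$$R(n,m,D)=\inf\ \sup_{x\in\mathcal X_D\setminus\{0\}}\mathbb E\Big(\frac{\hat k}{k}-1\Big)^2,\qquad R^*(n,m)=\sup_{D<\infty}R(n,m,D),$$
where the infimum is over $m$-measurement schemes. In $R^*(n,m)$ the scheme may depend on $D$. In $R(n,m,\infty)$ one scheme must serve all amplitudes.

The estimate $\hat k=0$ has risk 1. In lower bounds we assume $0\le\hat k\le n$, since clipping to this interval cannot increase the error.

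## 4 Method: known amplitude range

### 4.1 Equivalence with inverse sampling

**Theorem 1** *Let $n,m\ge1$.*

*(a) For every $D<\infty$ and every $m$-hit probing scheme, there is an $m$-measurement scheme with the same output law for all $x\in\mathcal X_D$. If the order of the probes depends only on the seed, the measurement scheme can be taken non-adaptive.*

*(b) For every $0<\delta<1/2$, there are a number $D$ with*
$$\log D=O\big(m^2\delta^{-1}\log^2(mn/\delta)\big)$$
*and a law $\mu$ on $[1,D]$ with the following property. For every $m$-measurement scheme there is an $m$-hit probing scheme such that, for every $S\subseteq[n]$, their outputs are within total variation distance $\delta$ when $x$ has independent $\mu$-distributed entries on $S$ and vanishes elsewhere.*

The law $\mu$ depends on neither the scheme nor the support, and the signals it produces are non-negative.

**Corollary 1** *Consider any bounded Borel loss depending on the output and on $S$. As $D\to\infty$, the minimax risk of $m$-measurement schemes over $\mathcal X_D$ increases to that of $m$-hit probing schemes.*

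*If the loss depends on $S$ only through $k$, one may restrict to probing in uniformly random order, and non-adaptive measurements give the same limit.*

### 4.2 Exact minimax error

Attach to each coordinate an independent Poisson process of rate 1, as part of the seed. Let $G_h$ be the time of the $h$th arrival in the union of the processes attached to $S$. Then $kG_h$ has the $\mathrm{Gamma}(h,1)$ law.

**Algorithm 1** (known $D$)

1. Relabel the coordinates in order of their first arrivals.
2. Acquire $y=Ax$, where $A_{tj}=j^{t-1}(8Dn^m)^{-j}$.
3. Decode the first $m$ elements of $S$, or all of $S$ if $k<m$, as in the proof of Theorem 1(a).
4. Compute $G_m$ and return $\hat k=(m-2)/G_m$.

**Theorem 2** *Let $m\ge2$. For all $n$ and $D<\infty$, the non-adaptive Algorithm 1 has mean squared relative error $1/(m-1)$ at every non-zero $x\in\mathcal X_D$. For each fixed $m$,*
$$\lim_{n\to\infty}R^*(n,m)=\frac1{m-1}.$$
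*Moreover, $R^*(n,m)=(1+o(1))/m$ whenever $m\to\infty$ and $m/n\to0$.*

**Remark 1** The signal class considered in [1] has a known minimum magnitude but no maximum. This costs at most one more measurement. A standard Gaussian projection satisfies $\|x\|_\infty\le|y_1|/\delta$ with probability at least $1-\delta$. Run Algorithm 1 with this bound and the remaining $m-1$ measurements, and clip to $[0,n]$. For $m\ge3$ the risk is at most $1/(m-2)+\delta n^2$, and $\delta$ is arbitrary.

## 5 Method: arbitrary amplitudes

Without a known minimum magnitude the answer changes.

**Theorem 3** *Let $n\ge3$ and $M=m-\log_2\log n$.*

*(a) If $M\to-\infty$, then $R(n,m,\infty)\to1$.*

*(b) If $M\to\infty$ and $m/n\to0$, then*
$$R(n,m,\infty)=\frac{1+o(1)}{m-\log_2\log n}.$$

The upper bound uses two operations on a set $V\subseteq[n]$. Both use fresh Gaussian vectors supported on $V$, and both are correct almost surely. One measurement *tests* whether $S\cap V$ is empty. Sequential measurements *identify* $S\cap V$ in $|S\cap V|+1$ steps [6].

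For an integer $h\ge3$, put $u_i=(1+h^{-1/2})^i/(nh^2)$ for $i\ge0$. Let $I$ be the least index with $u_I\ge h^2$. Let $V_i$ be the set of coordinates whose first Poisson arrival occurs by time $u_i$.

**Algorithm 2** (arbitrary amplitudes)

1. By binary search with tests, find the least $i\le I$ such that $S\cap V_i\ne\emptyset$.
2. Identify the part of $S$ in $V_i$, then in $V_{i+1}\setminus V_i$, and so on. Stop when at least $h$ arrivals of $S$ have occurred by the current grid time.
3. Return $(h-2)/G_h$. If step 1 finds no index, or more than $m$ measurements would be needed, return 0 instead.

**Remark 2** The lower bound uses a signal made of layers, each too faint for the scheme to amplify on the basis of the earlier ones. Each measurement then gives only one bit about the number of layers present. There are order $\log n$ possibilities, and accurate counting cannot start until the last layer has been reached.

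## 6 Results and discussion

The table compares the leading terms for large $m$. The first row is an asymptotic variance, and the others are minimax risks for $m=o(n)$.

| Acquisition | Prior knowledge | Squared relative error |
|---|---|---|
| $\gamma$-sparsified matrix, zero count [1] | $\gamma$ tuned to $k$ | $1.544/m$ |
| Best scheme, adaptive or not | a wide amplitude range | $1/m$ |
| Best adaptive scheme | none | $1/(m-\log_2\log n)$ |

In this sense the tuned zero count has efficiency about $65\%$ against all linear acquisition strategies, although it keeps one bit per measurement.

The lower bounds remain valid under independent additive noise, since a scheme could add that noise itself. The algorithms only establish attainability in the noise-free model. Algorithm 1 needs very high precision, and identification in Algorithm 2 uses exhaustive search.

The wide range in Theorem 1(b) cannot simply be dropped. For $D=1$, the single measurement $\sum_j3^jx_j$ determines $x$.

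## 7 Conclusions

When the non-zero amplitudes may vary over a wide known range, an exact linear measurement is worth one non-zero entry, however it is chosen. Adaptivity then does not improve the limiting minimax risk for the sparsity degree. When the amplitudes are unrestricted, about $\log_2\log n$ measurements go to finding the order of magnitude of $k$. The minimax error for a fixed moderate range, such as $D=2$, is not determined here.

## Appendix

### A.1 The leading-term run

Fix a measurement scheme, its seed, a set $S$, and positive amplitudes $(x_j)_{j\in S}$. We define artificial responses $\tilde y_1,\dots,\tilde y_m$ recursively. Some steps select a *pivot* $j_t\in S$.

At step $t$, let $a_t$ be the vector requested after the responses $\tilde y_1,\dots,\tilde y_{t-1}$. Put
$$v_t=a_t-\sum_s\theta_{ts}v_s,$$
where $s$ runs over the earlier pivot steps and the coefficients make $v_t$ vanish at all earlier pivots. They exist uniquely, because the matrix $(v_s(j_{s'}))$ is triangular with non-zero diagonal.

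- If $v_t$ vanishes on $S$, set $j_t=\emptyset$ and $z_t=0$.
- Otherwise let $j_t$ maximize $|v_t(j)|x_j$ over $S$, with ties broken by index, and set $z_t=v_t(j_t)x_{j_t}$.

In both cases, respond with $\tilde y_t=z_t+\sum_s\theta_{ts}z_s$. We call this the **leading-term run**. The vector $v_t$ is a Borel function of $(j_s,z_s)_{s<t}$.

*The run can be carried out by probing.* Assign an amplitude to every coordinate in advance, whether or not it lies in $S$. At step $t$, examine the coordinates with $v_t(j)\ne0$ in decreasing order of $|v_t(j)|x_j$, probing those whose membership is not yet known. The first element of $S$ encountered is $j_t$. Each step uses at most one hit and ends as soon as that hit occurs.

To compare this run with the true one, we need a change of variables that requires no smoothness.

**Lemma 1** *For $t\le r$, let $g_t:\mathbb R^{t-1}\to\mathbb R^r$ and $\kappa_t:\mathbb R^{t-1}\to\mathbb R$ be Borel. Suppose that the matrix $\Gamma(z)$ with rows $g_t(z_{<t})$ is invertible for every $z\in\mathbb R^r$. Then the recursion*
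$$z_t=\langle g_t(z_{<t}),u\rangle+\kappa_t(z_{<t})$$
*defines a Borel bijection $u\mapsto z$ that carries Lebesgue measure to $|\det\Gamma(z)|^{-1}dz$.*

*Proof* The inverse is $u=\Gamma(z)^{-1}(z-\kappa(z))$. For the measure, we use induction on $r$, the case $r=1$ being clear.

Both $g_1$ and $\kappa_1$ are constant. Choose an invertible matrix $C$ with first row $g_1$, and write $Cu=(z_1-\kappa_1,u')$. Then $du=|\det C|^{-1}dz_1\,du'$ and
$$\Gamma C^{-1}=\begin{pmatrix}1&0\\ *&\Gamma'\end{pmatrix}.$$
For fixed $z_1$, the map $u'\mapsto(z_2,\dots,z_r)$ has the same form, with matrix $\Gamma'$. The induction hypothesis, Fubini's theorem and $\det\Gamma=\det C\det\Gamma'$ give the claim. $\square$

**Lemma 2** *Let $0<\delta<1$, and put*
$$\rho=\frac{\delta}{64mn},\qquad L=\frac{8m^2}{\delta}\log\frac1\rho .$$
*Fix a scheme, its seed, a set $S$ and any constants $c_j>0$. Let $x_j=c_j\xi_j^{-L}$ for $j\in S$, with independent standard exponentials $\xi_j$. Then the laws of the true responses $y$ and of $\tilde y$ are within total variation distance $\delta$.*

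*Proof* Call $x$ *separated* if, at every pivot step of its leading-term run,
$$|v_t(j)|x_j\le\rho|z_t|\qquad\text{for all }j\in S\setminus\{j_t\}.$$

*Step 1: separation is likely.* Let $\mathcal F_t$ be generated by $(j_s,z_s)_{s\le t}$. Let $W_t$ be the set of elements of $S$ not chosen as pivots by time $t$. For $j\in W_t$, put
$$\tau_j(t)=\max_s\big(c_j|v_s(j)|/|z_s|\big)^{1/L},$$
where the maximum is over pivot steps $s\le t$ and is 0 if there are none. We claim that, given $\mathcal F_t$, the variables $\xi_j-\tau_j(t)$, $j\in W_t$, are independent standard exponentials, and that
$$\mathbb E\sum_{j\in W_t}\tau_j(t)\le t.\tag{1}$$

Assume this at time $t-1$ and condition on $\mathcal F_{t-1}$. Nothing changes if $v_t$ vanishes on $S$. Otherwise put $w_j=(c_j|v_t(j)|)^{1/L}$. The pivot attains
$$u^*=\min_{j\in W_{t-1}}\xi_j/w_j=|z_t|^{-1/L}.$$
Observing $(j_t,z_t)$ adds only the constraint $\xi_j>w_ju^*$ on each remaining coordinate. Lack of memory gives the first claim. Also,
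$$\mathbb P(u^*>u\mid\mathcal F_{t-1})=e^{-H(u)},\qquad H(u)=\sum_{j\in W_{t-1}}\big(w_ju-\tau_j(t-1)\big)_+ .$$
The function $H$ is continuous, non-decreasing and unbounded, with $H(0)=0$. Hence $H(u^*)$ is a standard exponential. It bounds the total increase of the $\tau_j$, which proves (1).

A coordinate $j\in W_t$ can violate separation at step $t$ only if $\xi_j<\rho^{-1/L}\tau_j(t)$. Given $\mathcal F_t$, this has probability at most $(\rho^{-1/L}-1)\tau_j(t)$. Earlier pivots cannot violate it, because $v_t$ vanishes there. By (1),
$$\mathbb P(x\text{ is not separated})\le m^2(\rho^{-1/L}-1)\le\delta/4.$$

*Step 2: a nearby signal produces the artificial responses.* Let $x$ be separated. Define $x'=\Phi(x)$ by keeping the non-pivot coordinates and requiring $\langle v_t,x'\rangle=z_t$ at every pivot step. Equivalently,
$$v_t(j_t)(x'_{j_t}-x_{j_t})=-\sum_{j\in S\setminus\{j_t\}}v_t(j)x'_j .$$
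The right side involves only non-pivots and later pivots, so the system can be solved backwards. If $|x'_j|\le2x_j$ for those coordinates, separation gives
$$|x'_{j_t}/x_{j_t}-1|\le\eta:=2n\rho=\frac{\delta}{32m}.\tag{2}$$
By backward induction, (2) holds at every pivot.

At the other steps, $\langle v_t,x'\rangle=0=z_t$. Thus $\langle a_t,x'\rangle=\tilde y_t$ for all $t$, and forward induction gives
$$y(\Phi(x))=\tilde y(x).\tag{3}$$

The map $\Phi$ is injective. Indeed, by (2) and separation, $j_t$ is also the unique maximizer of $|v_t(j)|x'_j$. From $x'$ we can therefore recover, step by step, the vector $v_t$, the pivot $j_t$, the value $z_t=\langle v_t,x'\rangle$, and $x_{j_t}=z_t/v_t(j_t)$.

*Step 3: $\Phi$ preserves volume.* Partition the separated signals according to the sequence $(j_1,\dots,j_m)$. Fix one part and fix the non-pivot coordinates. The vector $z$ of values at the pivot steps arises from the pivot coordinates of $x$, and from those of $x'$, through the respective recursions
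$$z_t=v_t(j_t)x_{j_t}\qquad\text{and}\qquad z_t=\langle v_t,x'\rangle .$$
In both, $v_t$ is the same Borel function of $z_{<t}$. Wherever $v_t$ is undefined or $v_t(j_t)=0$, replace it by the $j_t$th unit vector. This does not affect the signals in the part under consideration.

Both recursions now satisfy Lemma 1. Their matrices are respectively diagonal and triangular, with the same diagonal. They therefore carry Lebesgue measure to the same measure. Since $\Phi$ is the first map followed by the inverse of the second, it preserves Lebesgue measure on the slice. By Fubini's theorem and injectivity, it does so on the whole set of separated signals.

*Step 4: $\Phi$ hardly changes the density.* The density of $x_j$ is proportional to
$$x_j^{-1-1/L}\exp\big(-(x_j/c_j)^{-1/L}\big).$$
By (2), $|\log(x'_j/x_j)|\le2\eta$. The logarithm of this density thus changes by at most $4\eta+4\eta\xi_j/L$.

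Let $\mathcal G$ be the set of separated signals with all $\xi_j\le L$. Its complement has probability at most $\delta/4+ne^{-L}\le\delta/2$. At most $m$ coordinates move, so the joint density $f$ satisfies $f(x)\le e^{8m\eta}f(\Phi(x))$ on $\mathcal G$. For any Borel set $Y$, equation (3) and Step 3 give
$$\begin{aligned}\mathbb P(\tilde y\in Y)&\le\frac\delta2+e^{\delta/4}\int_{\mathcal G}\mathbb 1\{y(\Phi(x))\in Y\}\,f(\Phi(x))\,dx\\&\le\frac\delta2+e^{\delta/4}\,\mathbb P(y\in Y)\le\mathbb P(y\in Y)+\delta .\qquad\square\end{aligned}$$

### A.2 Proofs of Theorem 1 and Corollary 1

**Part (a).** Let $w_1,w_2,\dots$ be a finite sequence whose non-zero terms have modulus in $[1,D']$, and put $Q=8D'$. If $w_i$ is the first non-zero term, then
$$\tfrac12Q^{-i}\le\Big|\sum_sQ^{-s}w_s\Big|\le2D'Q^{-i}.\tag{4}$$
These intervals are disjoint and avoid 0. The sum therefore determines $i$, or shows that all terms vanish.

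Given the seed and history of a probing scheme, list the coordinates it would probe if all further answers were negative. By (4) with $D'=D$, one measurement finds the first hit in that list or shows that there is none. Repeating this at most $m$ times simulates the scheme.

If the order depends only on the seed, relabel it as $1,\dots,n$ and take $A_{tj}=j^{t-1}Q^{-j}$ with $Q=8Dn^m$. Suppose the first $r<m$ elements $j_1,\dots,j_r$ of $S$ are known, and let $P(j)=\prod_{s\le r}(j-j_s)$. Since $\deg P<m$, the sum $\sum_jQ^{-j}P(j)x_j$ is a known linear combination of the measurements. The numbers $P(j)x_j$ are non-zero exactly on $S\setminus\{j_1,\dots,j_r\}$, where their moduli lie in $[1,Dn^m]$. So (4) yields the next element.

**Part (b).** Take $L$ from Lemma 2 with $\delta/2$ in place of $\delta$, and put $c=(\log(4n/\delta))^L$. Let $\mu$ be the law of $c\xi^{-L}$, for a standard exponential $\xi$ conditioned on
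$$\delta/(4n)\le\xi\le\log(4n/\delta).$$
It is supported on $[1,D]$ with $D=(4n\delta^{-1}\log(4n/\delta))^L$, which has the stated size. The conditioning changes the joint law of at most $n$ amplitudes by at most $\delta/2$ in total variation.

The probing scheme draws $\omega$ and unconditioned amplitudes $c\xi_j^{-L}$ for all $j\in[n]$. It carries out the leading-term run by probing and applies the original output rule to $(\omega,\tilde y)$. Lemma 2, applied for each seed, contributes the other $\delta/2$. $\square$

**Corollary 1.** The minimax risk is non-decreasing in $D$. By (a), it never exceeds the probing risk. By (b) and boundedness of the loss, it comes arbitrarily close to it.

If the loss depends only on $k$, permuting the coordinates uniformly at random does not increase the maximal risk of a probing scheme. Its successive answers then have the law of the indicator of $S$ read in uniformly random order, whichever coordinates it asks about. We may feed it those answers instead, and the last sentence of (a) applies. $\square$

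### A.3 Proof of Theorem 2

**Lemma 3** *Let $p\sim\mathrm{Beta}(\alpha,\beta)$, and observe independent Bernoulli$(p)$ trials until the $h$th success, where $\alpha+h>2$. Every randomized estimator $d$ satisfies*
$$\mathbb E\Big(\frac dp-1\Big)^2\ge\frac{\beta}{(\alpha+\beta)(\alpha+h-1)}.$$
*The same holds for an $h$-hit probing scheme applied to a set that contains each coordinate independently with probability $p$.*

*Proof* After $T$ trials the posterior is $\mathrm{Beta}(\alpha',\beta')$, with $\alpha'=\alpha+h$ and $\beta'=\beta+T-h$. The least posterior loss is
$$1-\frac{\mathbb E[p^{-1}\mid T]^2}{\mathbb E[p^{-2}\mid T]}=\frac{\beta'}{(\alpha'-1)(\alpha'+\beta'-2)}\ge\frac{\mathbb E[1-p\mid T]}{\alpha+h-1}.$$
Taking expectations gives the bound. Given $p$, the answers to distinct probes are independent Bernoulli$(p)$ trials, which proves the last assertion. $\square$

We also need to pass from estimates of $k$ to estimates of $p$. Let $p\sim\mathrm{Beta}(3,\beta)$, let $K\sim\mathrm{Bin}(N,p)$ given $p$, and let $k=K+K_0$ with $0\le K_0\le\zeta N$. The moments of the beta law give
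$$\|1/p\|_2\le\beta+1,\qquad\|K/(Np)-1\|_2\le\sqrt{\beta/N}.$$
If $\mathbb E[(\hat k-k)^2\mid p,k]\le rk^2$, the triangle inequality shows that $d=(\hat k-K_0)/N$ satisfies
$$\Big\|\frac dp-1\Big\|_2\le\sqrt r\,\Big(1+(\beta+1)\zeta+\sqrt{\beta/N}\Big)+\sqrt{\beta/N}.\tag{5}$$

**Upper bound.** Every element of $S$ with an arrival by time $G_m$ is among the first $m$ elements of $S$ in the chosen order. Hence Algorithm 1 can compute $G_m$. For $m\ge3$, the first two inverse moments of $kG_m$ are $1/(m-1)$ and $1/((m-1)(m-2))$. The risk is therefore
$$\frac{m-2}{m-1}-2\,\frac{m-2}{m-1}+1=\frac1{m-1}.$$
For $m=2$, the estimate is 0 and the risk is 1.

**Lower bounds.** Apply Corollary 1 to estimates in $[0,n]$, with zero loss at $S=\emptyset$. It gives $m$-hit probing schemes $\hat k_n\in[0,n]$ whose risk is at most $r_n=R^*(n,m)+1/n$ on every non-empty support.

First fix $m$, and pass to a subsequence on which $r_n$ tends to $r=\liminf_nR^*(n,m)$. Let the support contain each coordinate independently with a fixed probability $p\in(0,1)$. Then
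$$\|\hat k_n/n-p\|_2\le\sqrt{r_n}\,\|k/n\|_2+\mathbb P(k=0)^{1/2}+\|k/n-p\|_2\longrightarrow\sqrt r\,p .$$
Realize the answers as an initial segment of an infinite Bernoulli sequence, and let $T$ be the time of its $m$th success. Given $T$, the law of the first $T$ trials does not depend on $p$. So $d_n(T)=\mathbb E[\hat k_n/n\mid T]$ is an estimator with values in $[0,1]$.

A further subsequence of $d_n$ converges pointwise to some $d$. By Jensen's inequality and bounded convergence, $\mathbb E_p(d/p-1)^2\le r$ for every $p$. Lemma 3 with $\beta=1$ and $\alpha\downarrow0$ gives $r\ge1/(m-1)$.

Now let $m\to\infty$ with $m/n\to0$. Put one fixed coordinate in the support, and include each of the other $N=n-1$ with probability $p\sim\mathrm{Beta}(3,\beta)$. For fixed $\beta$, Lemma 3 and (5) with $K_0=1$ give
$$\sqrt{\frac{\beta}{(\beta+3)(m+2)}}\le(1+o(1))\sqrt{r_n}+o(m^{-1/2}).$$
Thus $\liminf mR^*(n,m)\ge\beta/(\beta+3)$. Letting $\beta\to\infty$ completes the proof. $\square$

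### A.4 Proof of Theorem 3

Let $U_0,\dots,U_B$ be disjoint non-empty subsets of $[n]$, with $B\ge1$. Write $U_{\le l}=U_0\cup\dots\cup U_l$ and $S_l=S\cap U_{\le l}$.

**Lemma 4** *Fix a randomized $m$-measurement scheme, and take $\delta$ and $L$ as in Lemma 2. There are constants $\lambda_0,\dots,\lambda_B>0$ with the following property. Put $x_j=\lambda_l\xi_j^{-L}$ for $j\in U_l$. With probability at least $1-\delta$ over the seed and the $\xi_j$, for every $S$, the leading-term runs on $S_0,\dots,S_B$ together have*

- *at most $2^m$ distinct response sequences, and*
- *at most $2^t-1$ distinct pivots in their first $t$ steps, for each $t\le m$.*

*Proof* Given the seed and the amplitudes, $v_t$ is determined by the sequence $j_1,\dots,j_{t-1}$. Consider all such sequences, for $t\le m$, with entries in $U_{\le l}\cup\{\emptyset\}$ and with $v_s(j_s)\ne0$ at their pivots. They produce finitely many vectors $v_t$. Let $Q_l$ be the largest ratio between the moduli of two non-zero entries of any one of these vectors, or 1 if they all vanish. Thus $Q_l\ge1$ is a finite random variable, defined using only $\lambda_0,\dots,\lambda_l$.

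Set $\lambda_0=1$. Successively choose $\lambda_{l+1}$ so small that, with probability at least $1-\delta/B$,
$$Q_l\max_{j\in U_{l+1}}x_j<\min_{i\in U_{\le l}}x_i .$$
Suppose that all these events hold. Then $Q_lx_j<x_i$ whenever $i\in U_{\le l}$ and $j$ lies in a later layer.

Let the runs on $S_l$ and $S_{l'}$, with $l<l'$, have the same pivot sequence before step $t$, and let both select a pivot at step $t$. Their earlier pivots lie in $S_l$, so the non-zero entries of their common vector $v_t$ have ratios at most $Q_l$. Every non-zero term $|v_t(i)|x_i$ with $i\in S_l$ then exceeds every term indexed by $S_{l'}\setminus S_l$. The two runs therefore select the same pivot.

Each history consequently has at most two continuations: no pivot, or one particular pivot. Both counts follow. $\square$

The constants $\lambda_l$ depend on the scheme but not on the value of its seed. The signals below are therefore independent of the seed.

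**Part (a).** Fix an integer $q\ge2$, and let $B=\lfloor\log n/(2\log q)\rfloor$. Choose the layers so that $|U_{\le l}|=q^{2l}$, and take $S=U_{\le B}$. Let the signal be $x$ restricted to $S_l$, with $l$ uniform on $\{0,\dots,B\}$.

On the event of Lemma 4, the leading-term runs yield at most $2^m$ estimates. Each belongs to at most one interval $(q^{2l-1},q^{2l+1})$. Outside the correct interval, the loss is at least $(1-1/q)^2$. Passing to the true run by Lemma 2, and letting $\delta\to0$, we get
$$R(n,m,\infty)\ge\Big(1-\frac1q\Big)^2\Big(1-\frac{2^m}{B+1}\Big).$$
Here $2^m/(B+1)\le2^{M+1}\log q\to0$. Since $q$ is arbitrary, the claim follows.

**Part (b), lower bound.** Consider a scheme with maximal risk $r$, and fix an integer $\beta\ge2$. Choose layers of sizes
$$N_l=\lceil M\rceil\beta^{2l+2},\qquad0\le l\le B=\Big\lfloor\frac{\log(n/(2N_0))}{2\log\beta}\Big\rfloor .$$
Their total size is at most $n$. Since $n/M\to\infty$, the number $B$ is eventually at least a positive constant times $\log(n/M)$. Also $\log(n/M)\ge\log n/(1+\log M)$ eventually, and $B\le\log n$. Put
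$$t_0=\max\{0,\lfloor\log_2(B/M^2)\rfloor\},\qquad h=m-t_0 .$$
The preceding estimates give $M\le h\le M+O(\log M)$.

Draw independent $p_1,\dots,p_B\sim\mathrm{Beta}(3,\beta)$. Let $S$ contain $U_0$, and each element of $U_l$ independently with probability $p_l$. Use the amplitudes of Lemma 4.

Let $F_l$ be the event that the leading-term run on $S_l$ selects a pivot in $U_l$ during its first $t_0$ steps. On the event of Lemma 4, at most $2^{t_0}-1\le B/M^2$ of the events $F_1,\dots,F_B$ occur. We can therefore fix $l\ge1$ with
$$\mathbb P(F_l)\le M^{-2}+\delta .$$

We build a probing scheme on $U_l$ that estimates $p=p_l$. It generates the seed, the amplitudes and $S_{l-1}$ by itself, as these are independent of $(p,S\cap U_l)$. It then carries out the leading-term run on $S_l$. If a hit occurs in the first $t_0$ steps, it stops and returns 0, with loss 1. Otherwise it completes the run and returns
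$$d=(\hat k-|S_{l-1}|)/N_l .$$
Only $h$ steps remain after time $t_0$, so this is an $h$-hit scheme.

By Lemma 2, applied conditionally on the seed, $p$ and $S_l$, passing from the leading-term run to the true run changes $\mathbb E(d/p-1)^2$ by at most $\delta\,\mathbb E(n/p+1)^2$. This last expectation is finite. For the true run, (5) applies with $K_0=|S_{l-1}|$, $\zeta=1/(\beta^2-1)$ and $N=N_l\ge\beta^2M$. The resulting bound does not depend on $l$. Combining it with Lemma 3 and letting $\delta\to0$ gives
$$\frac{\beta}{(\beta+3)(h+2)}\le\frac1{M^2}+\left[\sqrt r\Big(1+\frac1{\beta-1}+\frac1{\sqrt{\beta M}}\Big)+\frac1{\sqrt{\beta M}}\right]^2 .$$
Multiply by $M$, let $M\to\infty$, and then let $\beta\to\infty$. Since $h/M\to1$, we obtain $\liminf M\,R(n,m,\infty)\ge1$.

**Part (b), upper bound.** We first justify identification. Take $t$ Gaussian measurements supported on $V$, and consider any set of fewer than $t$ columns that omits some $j\in S\cap V$. Given all columns except the $j$th, the measurement vector has a density in $\mathbb R^t$. Almost surely it lies outside the span of the chosen set.

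It follows that the measurement vector first lies in a span of fewer than $t$ columns at $t=|S\cap V|+1$, and those columns are exactly $S\cap V$. The test is the case $t=1$.

In Algorithm 2 we have $I=O(\sqrt h\log(nh))$. Step 1 therefore uses at most
$$\lceil\log_2(I+2)\rceil\le\log_2\log n+O(\log h)$$
measurements. By the exponential law of $kG_1$ and Chernoff bounds, the following hold with probability $1-O(h^{-2})$, uniformly in $n$ and $k\ge1$:

- $kG_1>h^{-2}$ and $kG_h\le2h$;
- the processes of $S$ have at most $4\sqrt h$ arrivals in $(G_h,G_h+2\sqrt h/k]$.

On this event $u_0<G_1\le u_I$, so step 1 succeeds. Since $G_h/G_1\le2h^3$, step 2 visits $O(\sqrt h\log h)$ sets. Its last grid time is at most $(1+h^{-1/2})G_h\le G_h+2\sqrt h/k$, so it identifies at most $h+4\sqrt h$ elements. The total number of measurements is at most
$$\log_2\log n+h+C\sqrt h\log h$$
for an absolute constant $C$.

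Take $h=\lfloor M-C\sqrt M\log M\rfloor$, so that this total is at most $m$. The algorithm returns either $(h-2)/G_h$ or, with probability $O(h^{-2})$, the value 0. Its risk is at most
$$\frac1{h-1}+O(h^{-2})=\frac{1+o(1)}{M}.\qquad\square$$
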